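\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]

\title{Alternating Partitions: A Short Optimality Proof\\ via Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CentroidKV method compresses the key-value cache of a language model by matching the odd positions of each chunk against the even positions. Its main theorem says that this split maximizes the total score between the two halves whenever the score is a convex, nonincreasing function of distance. The published proof expands the score in second differences and double counts pairs inside sliding windows. We prove the full theorem with two displayed inequalities. The key fact is that elements lying $k$ places apart in the same half have average distance at most $2k$, because their left endpoints are distinct and so are their right endpoints. Jensen's inequality then finishes the proof. For nonnegative scores, the same argument covers any chunk length and any number of parts of any sizes.
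\end{abstract}

\section{Introduction}

Bipartite Soft Matching \citep{bolya} splits a sequence of tokens into two sets and merges similar tokens from opposite sets. A good split should therefore separate similar tokens. \citet{hu} apply this scheme to key-value (KV) caches and model similarity as a convex, nonincreasing function $f$ of the distance between positions. Their Theorem~A.1 states that, among all splits of $\{1,\dots,2n\}$ into two sets of size $n$, the odd/even split has the largest total score between the sets.

Their proof is indirect. It rewrites $f$ as a combination of truncated linear functions, interprets each of these through windows clipped at the ends of the chunk, and evaluates the resulting bounds as cubic polynomials.

We look instead at the pairs that a split \emph{fails} to separate, and group them by how many places apart they lie within their own set. In each group, the alternating split has the largest possible mean distance, and all its distances are equal. Monotonicity rewards the first property and convexity rewards the second. The complete proof is in Appendix~\ref{app:proof}, which can be read on its own.

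This note makes two contributions.
\begin{itemize}
\item We prove the theorem of \citet{hu} under its original hypotheses, using only Jensen's inequality and the extreme values of a sum of distinct integers.
\item We show that, when $f\ge0$, the same proof handles chunks of odd length, unequal parts, and more than two parts (Appendix~\ref{app:ext}).
\end{itemize}

\section{Related Work}

\paragraph{Alternating Partitions.}
The theorem in the form considered here is due to \citet{hu}, whose proof is the only complete earlier one that we know. The linear case $f(d)=-d$ also follows from \citet[Theorem~3.6]{bardenova}, who characterize the colorings of a path that maximize the sum of distances within color classes of given sizes. In the language of spin chains, \citet[Section~III.B]{borgonovi} asserted the optimality of alternation for $f(d)=d^{-\alpha}$, appealing to monotonicity and convexity. They cut the chain into $n$ blocks of two sites and minimize the energy of each pair of blocks. Summing these energies counts the bond inside each block $n-1$ times, so that argument, as written, does not give the theorem for $n\ge3$.

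\paragraph{Convex Repulsion in One Dimension.}
Grouping pairs into $k$-th neighbors and applying convexity to each group is a classical idea, which we borrow from the theory of one-dimensional lattice gases \citep{hubbard,pokrovsky}. \citet[Theorem~2.16]{bushaw} use it for subsets of a cycle, and their Section~3 uses the standard passage between separated and unseparated pairs. These works optimize one set in a periodic setting, where the density fixes the mean forward distance between $k$-th neighbors. On a finite interval that mean varies with the set. The step we add is a bound on the mean taken over both sets together.

\section{Preliminary}

Write $[N]=\{1,\dots,N\}$. Let $\mathcal P_{2n}$ be the set of partitions $(A,B)$ of $[2n]$ with $|A|=|B|=n$, and let $(A_0,B_0)$ be the partition into odd and even numbers. The objective is
\[
S(A,B)=\sum_{x\in A}\sum_{y\in B}f(|x-y|).
\]
A pair $x<y$ is \emph{inner} if $x$ and $y$ lie in the same set. Its \emph{length} is $y-x$, and its \emph{score} is $f(y-x)$. It has \emph{span} $k$ if $y$ is the $k$-th element of that set after $x$.

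We use Jensen's inequality in its finite form: if $f$ is convex on an interval containing $d_1,\dots,d_m$, then $\sum_j f(d_j)\ge m f\big(\frac1m\sum_j d_j\big)$.

\section{Observations}

Table~\ref{tab:example} illustrates the two facts that shape the proof.

\begin{table}[ht]
\centering
\caption{Lengths of the inner pairs in three partitions of $[6]$. A semicolon separates $A$ from $B$.}
\label{tab:example}
\begin{tabular}{cccccc}
\toprule
$A$ & $B$ & Span 1 & Mean & Span 2 & Mean\\
\midrule
$\{1,3,5\}$ & $\{2,4,6\}$ & $2,2;\ 2,2$ & $2$ & $4;\ 4$ & $4$\\
$\{1,3,6\}$ & $\{2,4,5\}$ & $2,3;\ 2,1$ & $2$ & $5;\ 3$ & $4$\\
$\{1,2,5\}$ & $\{3,4,6\}$ & $1,3;\ 1,2$ & $7/4$ & $4;\ 3$ & $7/2$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Observation 1. One set alone can be more spread out than the odd numbers.}

The set $\{1,3,6\}$ has a larger mean length than $\{1,3,5\}$ at both spans. The two sets must therefore be treated together.

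\medskip
\noindent\textbf{Observation 2. Over both sets together, the pairs of span $k$ have mean length at most $2k$.}

No two such pairs share a left endpoint, and no two share a right endpoint. The alternating partition uses the smallest possible left endpoints and the largest possible right endpoints, so its mean length $2k$ cannot be exceeded.

\section{Method}

The proof has three steps. First, the total score of all pairs is fixed, so maximizing $S$ is the same as minimizing the score of the inner pairs. Second, Observation~2 bounds the mean length at each span. Third, Jensen's inequality turns this into a lower bound on the score at that span, and the alternating partition attains all these bounds at once. Appendix~\ref{app:proof} carries out these steps.

\section{Comparison and Examples}

\paragraph{The Original Proof.}
The argument of \citet{hu} uses a clipping map, six auxiliary families of sets, a double count of quadruples, and the first and second differences of $f$. It also evaluates two sums as cubic polynomials, with separate cases by parity. Those evaluations could be skipped by noting that alternation splits every window as evenly as possible. Even then, one needs the expansion of $f$, the clipped windows, the double count, and a bound for each window. The present proof needs none of these.

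\paragraph{Role of the Hypotheses.}
Convexity and monotonicity are each used once, in Equation~(\ref{eq:jensen}), and neither can be dropped. Take $n=2$. The values $(f(1),f(2),f(3))=(1,1,0)$ are nonincreasing but not convex, and give $S(\{1,4\},\{2,3\})=4>3=S(A_0,B_0)$. The function $f(d)=d$ is convex but increasing, and gives $S(\{1,2\},\{3,4\})=8>6=S(A_0,B_0)$.

\section{Conclusion and Limitations}

The alternating partition is optimal because it minimizes the inner score at every span separately. Like the original theorem, this result concerns the total score between the two sets when similarity depends only on distance. It does not bound the error caused by merging tokens in an actual KV cache.

\appendix

\section{Theoretical Results and Proof}
\label{app:proof}

\begin{theorem}[{\citealp[Theorem~A.1]{hu}}]
Let $n\ge1$, and let $f:[2n-1]\to\mathbb R$ satisfy
\[
f(1)-f(2)\ge f(2)-f(3)\ge\cdots\ge f(2n-2)-f(2n-1)\ge0.
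\]
Among all partitions $(A,B)$ of $[2n]$ with $|A|=|B|=n$, the sum $\sum_{x\in A}\sum_{y\in B}f(|x-y|)$ is maximized by $A_0=\{1,3,\dots,2n-1\}$ and $B_0=\{2,4,\dots,2n\}$.
\end{theorem}

\begin{proof}
Interpolate $f$ linearly, so that it is convex and nonincreasing on the real interval $[1,2n-1]$. The sum of $f(y-x)$ over all pairs $x<y$ in $[2n]$ does not depend on the partition. It therefore suffices to show that $(A_0,B_0)$ minimizes the sum over pairs lying in the same set.

Write $A=\{a_1<\dots<a_n\}$ and $B=\{b_1<\dots<b_n\}$. Each such pair has the form $(a_i,a_{i+k})$ or $(b_i,b_{i+k})$ for exactly one $k\in[n-1]$. Fix $k$, and list its $m=2n-2k$ pairs as $(x_1,y_1),\dots,(x_m,y_m)$. The $x_j$ are distinct elements of $[2n]=[2k+m]$, and so are the $y_j$. Hence
\begin{equation}\label{eq:mean}
\sum_{j=1}^m (y_j-x_j)\;\le\;\sum_{j=1}^m(2k+j)-\sum_{j=1}^m j\;=\;2km.
\end{equation}
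By Jensen's inequality and then monotonicity,
\begin{equation}\label{eq:jensen}
\sum_{j=1}^m f(y_j-x_j)\;\ge\; m\,f\Big(\frac1m\sum_{j=1}^m(y_j-x_j)\Big)\;\ge\; m\,f(2k).
\end{equation}
For $(A_0,B_0)$, every difference $y_j-x_j$ equals $2k$, so equality holds. Summing over $k$ proves the theorem.
\end{proof}

\section{Additional Results for General Partitions}
\label{app:ext}

The following extension is not needed for Appendix~\ref{app:proof}. Taking $q=2$, it shows that for nonnegative scores the odd/even split is optimal among all splits of a chunk of any length.

\begin{theorem}
Let $N\ge2$ and $q\ge1$, and let $f:[1,N-1]\to[0,\infty)$ be convex and nonincreasing. Among all partitions of $[N]$ into $q$ possibly empty sets, the partition into residue classes modulo $q$ minimizes the total score of the inner pairs.
\end{theorem}

\begin{proof}
Fix $k\ge1$ with $qk<N$. A set of size $s$ contains $\max(s-k,0)$ pairs of span $k$, so the whole partition has $m\ge N-qk$ such pairs. Their left endpoints are distinct, as are their right endpoints. As in Equation~(\ref{eq:mean}), their mean length is at most $N-m\le qk$. As in Equation~(\ref{eq:jensen}), their total score is at least $mf(qk)\ge(N-qk)f(qk)$. Pairs of any other span have nonnegative score, so the inner score is at least
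\[
\sum_{k\ge1,\ qk<N}(N-qk)f(qk).
\]
The residue classes attain this value, because their pairs of span $k$ are exactly the pairs $(x,x+qk)$ with $1\le x\le N-qk$.
\end{proof}

\end{document}
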